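\documentclass[a4paper,11pt,oneside]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\ts}{\mathfrak{t}_{\rm s}}
\newcommand{\td}{\mathfrak{t}_{\rm d}}
\newcommand{\chid}{\chi_{\rm d}}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}

\title{A Short Convergence Proof for Tube-based \\ Model Predictive Control in Robot Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Nikou and Dimarogonas: a tube-based Nonlinear Model Predictive Control (NMPC) law brings a disturbed non-affine second-order robot into an explicit neighborhood of its target in finite time, and keeps it there. We use their smoothness, gain and initial feasibility hypotheses. As in the original argument, the target is an equilibrium with the usual terminal ingredients, the optimal control problems attain their minima, and the nominal state is never reset to the measurement. For a bounded input set, which the stability results cited in the original proof also require, one inequality replaces those results: on each sampling interval, the squared nominal error is at most a constant times the drop of the optimal cost. Neither Barb\u{a}lat's lemma nor regularity of the value function is needed, and an explicit arrival time follows. A separate argument in the appendix extends the convergence statement to unbounded input sets.
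\end{abstract}

\section{Introduction}

A robot that executes a \emph{timed task} needs controllers that move it between Regions of Interest (RoI) in finite time, in spite of disturbances and constraints. \emph{Tube-based} predictive control \cite{langson,yu} provides such controllers. It plans for a disturbance-free model and adds a feedback that holds the robot near the plan. Nikou and Dimarogonas developed this approach for non-affine systems of first order in \cite{nd_multi} and of second order in \cite{nd}. The main result of the latter work, \cite[Theorem 1]{nd}, bounds the position error and the velocity after a finite time. A first-order version is quoted and tested experimentally in \cite{nhd}.

The proof in \cite{nd} has three parts. A backstepping computation gives the tube. Recursive feasibility is referred to \cite{nd_multi}. Convergence of the nominal state is taken from the NMPC stability theorems of \cite{chen,nvhd}, which concern bounded inputs. The last part carries most of the analysis. Its usual proof shows that the running cost is integrable on a half-line, shows that the state and its derivative are bounded, and then invokes a form of Barb\u{a}lat's lemma. In \cite{chen}, boundedness is obtained through continuity of the value function at the origin and Lyapunov stability.

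These steps can be skipped, because the running cost penalizes the input as well as the state and therefore already controls the \emph{derivative} of the state. Let $\ol\xi$ be the nominal error and $V_j$ the optimal cost at the sampling time $t_j$. For a bounded input set, the fundamental theorem of calculus gives
\[
\|\ol\xi(t)\|_P^2\le\gamma\,(V_j-V_{j+1}),\qquad t\in[t_j,t_{j+1}],
\]
with a constant $\gamma$. The right-hand side tends to zero since $V_j$ is nonincreasing and nonnegative. The paper makes two contributions:
\begin{itemize}
\item a complete proof of \cite[Theorem 1]{nd}, with the same gains and bounds, which for bounded input sets uses only calculus and the existence of solutions of differential equations;
\item for bounded input sets, a formula for a valid arrival time, a quantity that \cite{nd} obtains by running the closed loop.
\end{itemize}
Two points of \cite{nd} must be read in the way its proof uses them: the equilibrium is at the target, and the nominal state is propagated rather than reset. We show by examples that the statement fails otherwise. Remark~\ref{rem:reading} lists all conventions. Unbounded input sets lie outside the results cited in \cite{nd}, but its wording does not exclude them, so we cover them in the appendix by the maximum principle.

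The individual ingredients have precedents. The Lyapunov function for the tube is that of \cite{nd}, and the shifted plan used for feasibility is classical \cite{chen,mayne}. Direct integral estimates as substitutes for Barb\u{a}lat's lemma appear in \cite{tao} and are surveyed in \cite{farkas}. The closest estimate that we know in predictive control is \cite[Lemma 3]{west}, which bounds the state along one plan by the remaining cost of that plan, for unconstrained globally Lipschitz systems. Here an estimate of this kind is applied to a single sampling interval, where it meets the decrease of the optimal cost.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} the model. Section~\ref{sec:main} contains the proof, Section~\ref{sec:examples} the two examples, and Section~\ref{sec:conclusions} concluding comments.

\section{Notation and Preliminaries}\label{sec:notation}

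We write $\|y\|$ for the Euclidean norm and $\mathcal B(y,r)$ for a closed ball. For a positive definite matrix $M$, let $\|y\|_M^2\coloneqq y^\top My$, and let $\lambda_{\min}(M)$ and $\lambda_{\max}(M)$ be its extreme eigenvalues. The Pontryagin difference is $\mathcal S_1\ominus\mathcal S_2\coloneqq\{y: y+\mathcal S_2\subseteq\mathcal S_1\}$. Inputs are piecewise continuous, as in \cite[Definition 8]{nd_multi}. Disturbances are measurable, trajectories are absolutely continuous, and relations involving time derivatives hold almost everywhere.

A function exceeds its mean by at most its total variation. That is, if $w$ is absolutely continuous on a compact interval $I$ of length $h$, then
\begin{equation}\label{eq:mean}
w(t)\le\int_I\big(h^{-1}w+|\dot w|\big),\qquad t\in I.
\end{equation}
To see this, average the inequality $w(t)\le w(s)+\int_I|\dot w|$ over $s\in I$.

\section{Problem Formulation}\label{sec:problem}

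\subsection{System Model}

The position $\chi$ and the velocity $v$ of the robot obey
\begin{equation}\label{eq:system}
\dot\chi=v,\qquad \dot v=f(\chi,v,u)+d,\qquad \|d(t)\|\le\wt d,
\end{equation}
where $f:\mathbb R^{3n}\to\mathbb R^n$ is continuous and $\wt d>0$. The workspace $\mathcal W$, the velocity set $\mathcal V\ni0$ and the convex input set $\mathcal U\ni0$ are subsets of $\mathbb R^n$. The target is a point $\chid\in\mathcal W$.

\begin{assumption}\label{ass:f}
We have $f(\chid,0,0)=0$. On $\mathcal W\times\mathcal V\times\mathcal U$, the function $f$ is continuously differentiable and has Lipschitz constant $L$ in each state variable:
\begin{equation}\label{eq:lip}
\|f(\chi,v,u)-f(\chi',v',u)\|\le L\big(\|\chi-\chi'\|+\|v-v'\|\big).
\end{equation}
\end{assumption}

\begin{assumption}\label{ass:stab}
The linearization $(A,B)$ of the undisturbed system at $(\chid,0,0)$ is stabilizable.
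\end{assumption}

\begin{assumption}\label{ass:J}
There is $\underline J>0$ such that $y^\top\frac{\partial f}{\partial u}\,y\ge\underline J\|y\|^2$ on $\mathcal W\times\mathcal V\times\mathcal U$, for all $y\in\mathbb R^n$.
\end{assumption}

\subsection{Objectives}

At time $\ts$ the robot occupies an RoI $\mathcal R_{\rm s}$, and it must travel to the RoI $\mathcal R_{\rm d}$ centered at $\chid$. Let $\mathcal X\subseteq\mathcal W$ be the set of positions at which its body lies in the workspace and meets no third RoI. The shape of $\mathcal X$ plays no role below. Put
\[
e\coloneqq\chi-\chid,\qquad \mathcal E\coloneqq\mathcal X-\chid,\qquad \xi\coloneqq(e,v),\qquad g(\xi,u)\coloneqq\big(v,f(e+\chid,v,u)\big).
\]
The \emph{nominal system} is $\dot{\ol\xi}=g(\ol\xi,\ol u)$, with state $\ol\xi=(\ol e,\ol v)$.

\subsection{Problem Statement}

\begin{problem}
Show that, for every disturbance, the controller of \cite{nd} maintains $(e,v,u)\in\mathcal E\times\mathcal V\times\mathcal U$ and, after a finite time, confines $\xi$ to the neighborhood of the origin specified in \cite[Theorem 1]{nd}.
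\end{problem}

\section{Main Results}\label{sec:main}

We proceed in two steps:
\begin{enumerate}
\item we recall the controller, bound the tube and prove the theorem (Section~\ref{sec:design});
\item we read an arrival time off the proof (Section~\ref{sec:time}).
\end{enumerate}

\subsection{Feedback Control Design}\label{sec:design}

With $\wt e\coloneqq e-\ol e$ and $\wt v\coloneqq v-\ol v$, the control law is
\begin{equation}\label{eq:law}
u=\ol u-k(\wt e+\wt v).
\end{equation}
The constants $k,\rho>0$ are chosen so that
\begin{equation}\label{eq:gains}
\alpha_1\coloneqq1-\tfrac{L}{2\rho}>0,\qquad \alpha_2\coloneqq k\underline J-(1+2\rho)L-\tfrac54>0.
\end{equation}
Set $\alpha\coloneqq\min\{\alpha_1,\alpha_2\}$ and $r\coloneqq\wt d/\sqrt\alpha$. The tightened constraint sets are
\[
\ol{\mathcal E}\coloneqq\mathcal E\ominus\mathcal B(0,r),\qquad
\ol{\mathcal V}\coloneqq\mathcal V\ominus\mathcal B(0,2r),\qquad
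\ol{\mathcal U}\coloneqq\mathcal U\ominus\mathcal B(0,3kr),
\]
and we write $\mathcal Z\coloneqq\ol{\mathcal E}\times\ol{\mathcal V}\times\ol{\mathcal U}$.

\begin{lemma}\label{lem:tube}
Let Assumptions~\ref{ass:f} and \ref{ass:J} and condition \eqref{eq:gains} hold. Let $(\ol\xi,\ol u):[\ts,\infty)\to\mathcal Z$ solve the nominal system with $\ol\xi(\ts)=\xi(\ts)$. Then every solution of \eqref{eq:system}, \eqref{eq:law} extends to $[\ts,\infty)$ and satisfies $\|\wt e\|\le r$, $\|\wt v\|\le2r$ and $(e,v,u)\in\mathcal E\times\mathcal V\times\mathcal U$.
\end{lemma}

\begin{proof}
Put $z\coloneqq\wt e+\wt v$, $a\coloneqq\|\wt e\|$, $b\coloneqq\|z\|$ and $\mathfrak L\coloneqq a^2+b^2$. As long as $\mathfrak L\le r^2$, we have $a\le r$, $\|\wt v\|\le a+b\le2r$ and $\|u-\ol u\|\le kr$, so the constraints hold and the assumptions apply. The scalar function $\theta\mapsto z^\top f(\ol e+\chid,\ol v,\ol u-\theta kz)$ has derivative at most $-k\underline Jb^2$ on $[0,1]$, by Assumption~\ref{ass:J} and the convexity of $\mathcal U$. Together with \eqref{eq:lip} and $\wt v=z-\wt e$, this gives
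\begin{align*}
\tfrac12\dot{\mathfrak L}=b^2-a^2+z^\top\dot{\wt v}
&\le b^2-a^2-k\underline Jb^2+L(2a+b)b+\wt d\,b\\
&=\wt d^{\,2}-\alpha_1a^2-\alpha_2b^2-\tfrac{L}{2\rho}(a-2\rho b)^2-\big(\wt d-\tfrac b2\big)^2
\le\alpha(r^2-\mathfrak L).
\end{align*}
Thus $(r^2-\mathfrak L)\exp(2\alpha t)$ is nondecreasing. It is positive at $\ts$, so $\mathfrak L$ never reaches $r^2$. In particular, the solution cannot escape in finite time.
\end{proof}

The nominal input comes from a Finite Horizon Optimal Control Problem (FHOCP). Fix a horizon $T$, a period $h\in(0,T)$ and positive definite matrices $Q,R,P$. Put $t_j\coloneqq\ts+jh$ and $\ell(\xi,u)\coloneqq\|\xi\|_Q^2+\|u\|_R^2$. A \emph{plan at $t_j$} is a nominal solution $(\hat\xi,\hat u):[t_j,t_j+T]\to\mathcal Z$ that starts at $\ol\xi(t_j)$ and ends in $\mathcal F\coloneqq\{\xi:\|\xi\|_P\le\epsilon\}$. The FHOCP is
\begin{equation}\label{eq:fhocp}
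V_j\coloneqq\min_{\text{plans at }t_j}\Big\{\|\hat\xi(t_j+T)\|_P^2+\int_{t_j}^{t_j+T}\ell(\hat\xi,\hat u)\Big\}.
\end{equation}
It is \emph{feasible} if a plan exists. As the definition of the controller presupposes, the minimum is then taken to be attained. The nominal state starts at $\ol\xi(\ts)=\xi(\ts)$, and on $[t_j,t_{j+1}]$ the pair $(\ol\xi,\ol u)$ follows an optimal plan at $t_j$.

As in \cite{nd}, the matrix $P$, the radius $\epsilon>0$ and a local gain $K$ are chosen so that
\begin{equation}\label{eq:terminal}
(\xi,K\xi)\in\mathcal Z\quad\text{and}\quad 2\xi^\top Pg(\xi,K\xi)\le-\ell(\xi,K\xi)\qquad\text{for all }\xi\in\mathcal F.
\end{equation}
Any such choice is allowed. One exists whenever the origin is interior to $\mathcal Z$, by a standard construction (cf.\ \cite{chen}). Assumption~\ref{ass:stab} gives a Hurwitz matrix $A_K=A+BK$. If $P$ solves $A_K^\top P+PA_K=-2(Q+K^\top RK)$, then $2\xi^\top Pg(\xi,K\xi)=-2\ell(\xi,K\xi)+o(\|\xi\|^2)$, so \eqref{eq:terminal} holds for small $\epsilon$.

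\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f}--\ref{ass:J} hold and let $\mathcal U$ be bounded. Consider the controller defined above, with \eqref{eq:gains} and \eqref{eq:terminal}, and let the FHOCP be feasible at $\ts$. Then it is feasible at every $t_j$, and $(\chi,v,u)\in\mathcal X\times\mathcal V\times\mathcal U$ for all $t\ge\ts$. Moreover, there is a finite $\td>\ts$ such that, for every disturbance and all $t\ge\td$,
\begin{subequations}\label{eq:bounds}
\begin{align}
\|\chi(t)-\chid\|&\le\frac{\epsilon}{\sqrt{\lambda_{\min}(P)}}+\frac{\wt d}{\sqrt{\min\{\alpha_1,\alpha_2\}}},\label{eq:pos}\\
\|v(t)\|&\le\frac{\epsilon}{\sqrt{\lambda_{\min}(P)}}+\frac{2\wt d}{\sqrt{\min\{\alpha_1,\alpha_2\}}}.\label{eq:vel}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
\textbf{Feasibility Analysis.} By \eqref{eq:terminal}, a nominal solution that starts in $\mathcal F$ and uses the input $K\xi$ stays in $\mathcal F$ and respects $\mathcal Z$. The running cost that it accumulates is at most the decrease of $\|\xi\|_P^2$. Hence prolonging the optimal plan at $t_j$ in this way for a time $h$ does not raise its total cost. Deleting the part before $t_{j+1}$ leaves a plan at $t_{j+1}$. By induction every FHOCP is feasible, and
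\begin{equation}\label{eq:drop}
\int_{t_j}^{t_{j+1}}\ell(\ol\xi,\ol u)\le V_j-V_{j+1}.
\end{equation}
Lemma~\ref{lem:tube} now applies and gives the constraints.

\smallskip
\noindent\textbf{Convergence Analysis.} The map $u\mapsto g(0,u)$ is bounded on $\mathcal U$, and at $u=0$ it vanishes and is differentiable. So $\|g(0,u)\|/\|u\|$ is bounded on $\mathcal U\setminus\{0\}$, and by \eqref{eq:lip} there is $c$ with $\|g(\xi,u)\|\le c(\|\xi\|+\|u\|)$ on $\mathcal Z$. Since $\ell$ is a positive definite quadratic form in $(\xi,u)$, there is $\gamma>1$ with
\begin{equation}\label{eq:gamma}
h^{-1}\|\xi\|_P^2+2\,|\xi^\top Pg(\xi,u)|\le\gamma\,\ell(\xi,u)\qquad\text{on }\mathcal Z.
\end{equation}
Applying \eqref{eq:mean} to $w=\|\ol\xi\|_P^2$, and then \eqref{eq:gamma} and \eqref{eq:drop}, we obtain
\begin{equation}\label{eq:key}
\|\ol\xi(t)\|_P^2\le\gamma\,(V_j-V_{j+1}),\qquad t\in[t_j,t_{j+1}].
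\end{equation}
The sequence $V_j$ is nonnegative and nonincreasing, so the right-hand side tends to zero. Therefore $\|\ol\xi(t)\|\le\epsilon/\sqrt{\lambda_{\min}(P)}$ from some time $\td>\ts$ on. This time does not depend on the disturbance, because $\ol\xi$ does not. Adding $\|\wt e\|\le r$ and $\|\wt v\|\le2r$ gives \eqref{eq:bounds}.
\end{proof}

\begin{remark}[Relation to the statement in \cite{nd}]\label{rem:reading}
The gains and the bounds \eqref{eq:bounds} are those of \cite{nd}. Its Assumption 4, on the spacing of the RoI, is not needed. The remaining conventions are as follows.
\begin{enumerate}
\item In \cite{nd}, Assumptions 1 and 2 are written at $\chi=0$, but they are used at $\chi=\chid$ to obtain the terminal inequality in \eqref{eq:terminal}. That inequality itself forces $f(\chid,0,0)=0$, as one sees by dividing by $\|\xi\|$ and letting $\xi\to0$ along rays. See also Example~\ref{ex:eq}.
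\item The FHOCP is printed in \cite{nd} with the measured state as its initial condition at every sampling time. The proof there uses one unbroken nominal trajectory, as does the implementation in \cite[Algorithm 2]{nd_multi}. We follow the proof. See Example~\ref{ex:reset}.
\item We read $\lambda_{\min}$ in Assumption 3 of \cite{nd} as the least eigenvalue, which is how it is used there. We take ``sufficiently small $\epsilon$'' to include $\mathcal F\subseteq\ol{\mathcal E}\times\ol{\mathcal V}$. The ball subtracted from $\mathcal U$ is the range of the feedback term over $\mathcal B(0,r)\times\mathcal B(0,2r)$; any radius of at least $kr$ would do.
\item Boundedness of $\mathcal U$ is not stated in \cite{nd}, but is a hypothesis of the results \cite{chen,nvhd} on which its proof rests. Proposition~\ref{prop:unbounded} shows that it can be dropped.
\end{enumerate}
\end{remark}

\begin{remark}
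The proof of \cite[Lemma 2]{nd} applies a mean value theorem to each component of $f$. The rows of the resulting matrix are evaluated at different points, so Assumption~\ref{ass:J} need not apply to it. Taking the inner product with $z$ first, as in Lemma~\ref{lem:tube}, avoids this difficulty.
\end{remark}

\subsection{Arrival Time}\label{sec:time}

Inequality \eqref{eq:gamma} holds for every $\gamma>1$ with
\[
\gamma\ge\frac{\lambda_{\max}(P)\,(h^{-1}+3c)}{\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}}.
\]
An arrival time is therefore known as soon as the first FHOCP has been solved.

\begin{corollary}\label{cor:time}
Under the hypotheses of Theorem~\ref{thm:main}, one may take
\[
\td=\ts+h\big(\lceil\gamma V_0/\epsilon^2\rceil+\lceil\gamma\ln\gamma\rceil\big).
\]
\end{corollary}

\begin{proof}
If $\ol\xi(t_j)\in\mathcal F$, the local controller yields a plan, so $\|\ol\xi(t_j)\|_P^2\ge V_j$. Otherwise $\|\ol\xi(t_j)\|_P^2>\epsilon^2$. In both cases \eqref{eq:key} gives $V_j-V_{j+1}\ge\min\{V_j,\epsilon^2\}/\gamma$. Hence $V_j\le\epsilon^2$ after $\lceil\gamma V_0/\epsilon^2\rceil$ steps, and from then on $V_{j+1}\le(1-1/\gamma)V_j$. After $\lceil\gamma\ln\gamma\rceil$ further steps we have $\gamma V_j\le\epsilon^2$, and \eqref{eq:key} keeps $\ol\xi$ in $\mathcal F$.
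\end{proof}

\section{Examples}\label{sec:examples}

The first two conventions of Remark~\ref{rem:reading} cannot simply be omitted. In both examples $n=1$, the workspace is a long interval containing two well-separated RoI, and the robot starts at rest.

\begin{example}[Equilibrium away from the target]\label{ex:eq}
Let $f=u-\chi$. Then $f(0,0,0)=0$, the system is controllable, and $L=\underline J=1$. Take $\mathcal V=\mathbb R$, $\mathcal U=[-m,m]$ with $m>3kr$, and $T=\pi$. From $\chi(\ts)=-\chid$, the input $\hat u=0$ reaches $(\chid,0)$ in time $T$, so the first FHOCP is feasible. Let $\beta$ be the right-hand side of \eqref{eq:pos}, and take $\chid>m+\wt d+\beta$. For any input in $\mathcal U$, \eqref{eq:pos} would imply $\dot v\le m+\wt d+\beta-\chid<0$ for $t\ge\td$. This contradicts \eqref{eq:vel}.
\end{example}

\begin{example}[Resetting the nominal state]\label{ex:reset}
Let $f=u$, $L=0$, $\underline J=\rho=\wt d=1$, $k=4$ and $h=1/2$, so that $r=1$. Take $\mathcal V=[-2.05,2.05]$ and $\mathcal U=[-13,13]$. Then $\ol{\mathcal V}=[-0.05,0.05]$ and $\ol{\mathcal U}=[-1,1]$, and the first FHOCP is feasible for large $T$. For $d\equiv1$ we have $\ddot{\wt e}+4\dot{\wt e}+4\wt e=1$, so $\wt v(\ts+s)=s\exp(-2s)$. Thus $v(t_1)>0.18-0.05$, which lies outside $\ol{\mathcal V}$. An FHOCP started from the measured state at $t_1$ is infeasible, and the controller is undefined.
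\end{example}

\section{Conclusions and Future Research}\label{sec:conclusions}

Under the conventions of Remark~\ref{rem:reading} and with bounded inputs, the navigation theorem of \cite{nd} follows from a sum of squares for the tube, a shifted plan for feasibility, and inequality \eqref{eq:key} for convergence. The arrival time of Corollary~\ref{cor:time} uses worst-case constants. Sharpening it would make it more useful as a transition weight in timed planning.

\appendix
\section{Unbounded Input Sets}

Nothing above depends on this appendix. If $\mathcal U$ is unbounded but $f(\chid,0,\cdot)$ grows at most linearly, the proof of Theorem~\ref{thm:main} applies unchanged. For faster growth, brief excursions of the velocity can be arbitrarily cheap, and optimality must be used to exclude them.

We use the free-endpoint maximum principle \cite{pontryagin} in the following form. Let $(\xi,u)$ minimize $\|\xi(\tau)\|_P^2+\int_\sigma^\tau\ell$ among all nominal solutions that have the same initial state, have inputs in $\ol{\mathcal U}$, and are uniformly close to $\xi$. Let $g$ and $\partial g/\partial\xi$ be continuous for these states and inputs, and define $p$ by
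\begin{equation}\label{eq:adjoint}
-\dot p=2Q\xi+\big(\tfrac{\partial g}{\partial\xi}(\xi,u)\big)^{\top}p,\qquad p(\tau)=2P\xi(\tau).
\end{equation}
Then, for almost every $t$, the value $u(t)$ minimizes $p(t)^\top g(\xi(t),\cdot)+\|\cdot\|_R^2$ over $\ol{\mathcal U}$.

\begin{proposition}\label{prop:unbounded}
Theorem~\ref{thm:main} remains true, under its other hypotheses, if $\mathcal U$ is unbounded.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:tube} and the feasibility analysis do not use boundedness. Let $(\xi_j,u_j)$ be the optimal plan on $I_j\coloneqq[t_j,t_j+T]$. It suffices to show that $\|\xi_j\|_P<\epsilon$ on $I_j$ for all large $j$.

\emph{Step 1: $V_j\to0$.} By \eqref{eq:drop}, $\int_{t_j}^{t_{j+1}}\ell\to0$, so there are $s_j\in[t_j,t_{j+1}]$ with $\xi_j(s_j)\to0$. For large $j$, switching to the local controller at $s_j$ gives a plan. Hence $V_j\le\int_{t_j}^{s_j}\ell+\|\xi_j(s_j)\|_P^2\to0$.

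\emph{Step 2: directions in which motion is costly.} Let $\mathcal C$ be the set of $q\in\mathbb R^{2n}$ for which $q^\top g(\xi,u)+\|u\|_R^2$ is bounded below over $u\in\ol{\mathcal U}$. By \eqref{eq:lip}, this set is the same for all $\xi\in\ol{\mathcal E}\times\ol{\mathcal V}$, and each $q\in\mathcal C$ has a constant $c_q>0$ with $q^\top g\ge-c_q(1+\ell)$ on $\mathcal Z$.

Extend $(\xi_j,u_j)$ to $[t_{j-1},\infty)$, by the previous plan on the left and by the local controller on the right. By \eqref{eq:drop} and \eqref{eq:terminal}, its total running cost is at most $V_{j-1}$. Choose positive $\delta_j\to0$ with $\delta_j^2\ge V_{j-1}$. For large $j$ and any $t\in I_j$, there are $t^-\in[t-\delta_j,t]$ and $t^+\in[t,t+\delta_j]$ with $\|\xi_j(t^\pm)\|_Q^2\le\delta_j$. Integrating the lower bound on $q^\top g$ gives
\[
q^\top\xi_j(t^-)-c_q(\delta_j+\delta_j^2)\le q^\top\xi_j(t)\le q^\top\xi_j(t^+)+c_q(\delta_j+\delta_j^2).
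\]
Let $\Pi$ be the orthogonal projection onto the span of $\mathcal C$. Letting $q$ run through a basis of this span chosen from $\mathcal C$, we get $\sup_{I_j}\|\Pi\xi_j\|\to0$.

\emph{Step 3: the other directions.} Suppose that $\max_{I_j}\|\xi_j\|_P\ge\epsilon$ for infinitely many $j$. Since $\|\xi_j(t_j+T)\|_P^2\le V_j\to0$, for large such $j$ there is a last time $\sigma_j\in I_j$ at which $y_j\coloneqq\xi_j(\sigma_j)$ satisfies $\|y_j\|_P=\epsilon/2$. On $[\sigma_j,t_j+T]$ the plan lies in the interior of $\mathcal F$. The state and terminal constraints are inactive there, so the maximum principle applies, with an adjoint $p_j$.

On this interval $\|\partial g/\partial\xi\|\le1+2L$ by \eqref{eq:lip}. Thus \eqref{eq:adjoint} and the inequalities of Gr\"onwall and Cauchy--Schwarz give $\sup\|p_j\|=O(\sqrt{V_j})$. The minimum condition shows that $p_j(t)\in\mathcal C$ almost everywhere, so $(I_{2n}-\Pi)p_j\equiv0$, where $I_{2n}$ is the identity matrix. Differentiating, and using \eqref{eq:adjoint} and the continuity of $\xi_j$, we find $(I_{2n}-\Pi)Qy_j\to0$. With Step 2,
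\[
\|y_j\|_Q^2=(\Pi y_j)^\top Qy_j+y_j^\top(I_{2n}-\Pi)Qy_j\to0,
\]
which contradicts $\|y_j\|_P=\epsilon/2$.
\end{proof}

\end{document}
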